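\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\operatorname{sc}}
\newcommand{\prob}[1]{{\rm Prob}\left(#1\right)}

\title{The Translated Inverse Gamma Distribution and Benford's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60E05, 11K06 (primary), 60J60, 62E10 (secondary)}
\keywords{Benford's Law, inverse gamma distribution, Bessel process, sign changes}

\begin{document}

\begin{abstract}
The B factors of a protein structure are modeled by inverse gamma distributions translated to the right. We ask what the translation does to leading digits, and what the digits reveal about the parameters. In every base, the total variation distance from Benford's Law increases strictly with the shape and with the ratio of translation to scale. If the significands are split into three intervals, then every positive probability vector except Benford's comes from exactly one untranslated inverse gamma distribution, from exactly one translated distribution of each smaller shape, and from none of larger shape. Here uniqueness is up to rescaling by powers of the base. Finally, among mixtures whose components have a given common shape, five components are necessary and sufficient to reproduce the nine decimal first digit probabilities of Benford's Law exactly. The main tool is a bound on sign changes, proved with Bessel bridges.
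\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}

Fix an integer base $B\ge2$ and let $\T=\R/\Z$. The significand of $x>0$ is the unique number in $[1,B)$ of the form $B^kx$ with $k\in\Z$, so it is determined by the point $\log_Bx\bmod1$ of $\T$. A positive random variable $X$ obeys Benford's Law when this point is uniformly distributed. Each first digit $d$ corresponds to the arc $[\log_Bd,\log_B(d+1))$, whose length is the Benford probability of $d$.

Durst, Huynh, Lott, Miller, Palsson, Touw and Vriend \cite{D+} compared the inverse gamma distribution with Benford's Law, prompted by a case of fabricated protein structures. They obtained a Fourier series for the density of $\log_BX\bmod1$, and their plots indicate that the fit worsens as the shape parameter grows. They note that actual B factors (which measure the mobility of atoms) are fitted by inverse gamma distributions \emph{translated} to the right, but their analysis has no translation. Later studies confirmed the translated model \cite{MM} and extended it to mixtures \cite{MBM}.

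The translation is also set to zero in the work of Cuff, Lewis and Miller \cite{CLM} on the Weibull distribution, and it is absent from that of Bi, Durmi\'c and Miller \cite{BDM} on the generalized gamma distribution. These papers give series expansions and upper bounds for the deviation from Benford's Law. D\"umbgen and Leuenberger \cite{DL} give upper bounds for general densities. Such bounds do not order the members of a family, nor do they say which digit frequencies can occur.

We therefore ask: \emph{which digit frequencies can a translated inverse gamma distribution have, and can a translation ever bring them closer to Benford's?} Translating $X$ to the right reduces the spread of $\log X$, but spread is an unreliable guide to Benford behavior \cite{BH}; see also Remark \ref{rem:exp}.

\subsection{Results}

Let $G_\alpha$ be a gamma random variable with shape $\alpha$ and scale $1$. For a shape $\alpha>0$, a scale $\beta>0$ and a translation $c\ge0$, put $X_{\alpha,\beta,c}=c+\beta/G_\alpha$. Its density is
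\begin{equation}
f(x;\alpha,\beta,c)\ =\ \frac{\beta^\alpha}{\Gamma(\alpha)}(x-c)^{-\alpha-1}e^{-\beta/(x-c)}\qquad(x>c),
\end{equation}
and is $0$ for $x\le c$. The translated family includes the case $c=0$, which we call untranslated. Write $F_B$ for the distribution function of $\log_BX_{\alpha,\beta,c}\bmod1$ and $g_{\alpha,\beta,c}=F_B'$ for its density on $\T$. This density does not change when $(\beta,c)$ is replaced by $(B^k\beta,B^kc)$ with $k\in\Z$, and we call such parameters \emph{equivalent}. The total variation distance from Benford's Law is
\begin{equation}
d_B(\alpha,\beta,c)\ =\ \frac12\int_\T|g_{\alpha,\beta,c}(z)-1|\,dz.
\end{equation}

Our first result says that translation never helps.

\begin{thm}\label{thm:mono}
If $\alpha_1\le\alpha_2$ and $c_1/\beta_1\le c_2/\beta_2$, and at least one of these inequalities is strict, then $d_B(\alpha_1,\beta_1,c_1)<d_B(\alpha_2,\beta_2,c_2)$.
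\end{thm}

The second solves the inverse problem for three digit classes. All arcs in this paper have positive length.

\begin{thm}\label{thm:three}
Partition $\T$ into arcs $I_1,I_2,I_3$, and let $p=(p_1,p_2,p_3)$ be a probability vector with positive entries. There is a number $\alpha_*=\alpha_*(p)\ge0$ such that, for each $\alpha>0$, the equations
\begin{equation}\label{eq:fit}
\int_{I_i}g_{\alpha,\beta,c}(z)\,dz\ =\ p_i\qquad(i=1,2,3)
\end{equation}
in the unknowns $\beta>0$, $c\ge0$ have, up to equivalence,
\begin{enumerate}
\item exactly one solution if $\alpha<\alpha_*$, and it has $c>0$;
\item exactly one solution if $\alpha=\alpha_*$, and it has $c=0$;
\item no solution if $\alpha>\alpha_*$.
\end{enumerate}
Moreover, $\alpha_*(p)=0$ if and only if $p$ is the Benford vector $(|I_1|,|I_2|,|I_3|)$.
\end{thm}

For $B\ge4$, take the classes ``first digit $1$'', ``first digit $2$'' and ``any other first digit''. Then the probabilities of the digits $1$ and $2$ determine an untranslated distribution up to equivalence. They also determine a translated one if its shape is known. Fitting these two probabilities while ignoring a positive translation always overestimates the shape. In base $4$, the untranslated family realizes every positive first digit law exactly once up to equivalence, \emph{with the single exception of Benford's}.

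In particular, for $B\ge 4$ no single member of the family has exactly Benford first digits. The third result says how many are needed.

\begin{thm}\label{thm:mix}
Partition $\T$ into $m\ge2$ arcs and fix $\alpha>0$. The least $n$ for which some mixture of $n$ translated inverse gamma distributions, all of shape $\alpha$, gives every one of these arcs its Benford probability is $n=\lceil m/2\rceil$. It is attained with untranslated components.
\end{thm}

In base $10$ the answer is $5$ for the first digit and $45$ for the first two digits, for every $\alpha$. Counting parameters would have suggested $3$ for the first digit, since three translated components give eight parameters for eight equations.

All three theorems use the following bound. For a real function $h$ on $\T$, let $\SC(h)$ be its number of sign changes, that is, the supremum of the even numbers $2\ell$ for which $h$ takes strictly alternating signs at $2\ell$ cyclically ordered points.

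\begin{thm}\label{thm:cross}
Let $n\ge1$, let $w_1,\dots,w_n>0$, and let $g_j=g_{\alpha,\beta_j,c_j}$ for $1\le j\le n$, with a common shape $\alpha$. Let $g_0$ be one of the following:
\begin{enumerate}
\item[(a)] the constant $1$;
\item[(b)] $g_{\alpha_0,\beta_0,0}$ with $\alpha_0<\alpha$;
\item[(c)] $g_{\alpha,\beta_0,c_0}$ with $(\beta_0,c_0)$ equivalent to none of $(\beta_1,c_1),\dots,(\beta_n,c_n)$.
\end{enumerate}
Then $h=\sum_{j=1}^nw_jg_j-g_0$ does not vanish identically on any arc, and $\SC(h)\le2n$.
\end{thm}

Without translations, such bounds belong to the theory of variation diminishing convolutions on the circle, due to Mairhuber, Schoenberg and Williamson \cite{MSW}. With translations, the $g_j$ are no longer rotations of one kernel. We instead obtain $h$ from the boundary values of a solution of a heat equation on an annulus. Counting zeros through nodal domains is a classical method for parabolic equations \cite{Ma,An}, and heat flow was used to count crossings of Gaussian mixtures in \cite{KMV}. For fixed $\alpha$, Theorem \ref{thm:three} is an analogue of the Rad\'o--Kneser--Choquet theorem for the harmonic measures of three arcs \cite{Du}. The factorization behind Theorem \ref{thm:mono} is essentially known from work on Bessel processes \cite{ESY}, and the existence half of Theorem \ref{thm:mix} follows the method of canonical representations \cite{KS}. To our knowledge the four theorems above are new.

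Section \ref{sec:rep} gives the representations of $F_B'$ that we need, and Section \ref{sec:cross} proves Theorem \ref{thm:cross}. Sections \ref{sec:mono}, \ref{sec:three} and \ref{sec:mix} prove Theorems \ref{thm:mono}, \ref{thm:three} and \ref{thm:mix}. Appendix \ref{app} contains a short proof of the case of \cite{MSW} that we use.

\section{Representations for $F_B'(z)$}\label{sec:rep}

Summing over the exponent gives, with $x=B^z$,
\begin{equation}\label{eq:wrap}
g_{\alpha,\beta,c}(z)\ =\ x\log B\sum_{k\in\Z}f(x;\alpha,B^k\beta,B^kc).
\end{equation}
Locally uniformly in $x>0$, the terms are $O(B^{k\alpha})$ as $k\to-\infty$. As $k\to+\infty$ they eventually vanish if $c>0$, and they decay faster than exponentially if $c=0$. Thus $g_{\alpha,\beta,c}$ is continuous and positive.

Put $\omega=2\pi/\log B$. For $c=0$ the Fourier coefficients are those found in \cite{D+}:
\begin{equation}\label{eq:fourier}
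\widehat g_{\alpha,\beta,0}(k)\ =\ \E X_{\alpha,\beta,0}^{-i\omega k}\ =\ \beta^{-i\omega k}\,\frac{\Gamma(\alpha+i\omega k)}{\Gamma(\alpha)}.
\end{equation}
As in \cite{BDM}, the product formula for $\Gamma$ gives, for $k\ne0$,
\begin{equation}\label{eq:small}
|\widehat g_{\alpha,\beta,0}(k)|\ =\ \prod_{l\ge0}\left(1+\frac{\omega^2k^2}{(\alpha+l)^2}\right)^{-1/2}\ \le\ \frac{\alpha(\alpha+1)}{\omega^2k^2}.
\end{equation}
We will also use the standard identity in law
\begin{equation}\label{eq:beta}
G_{\alpha_0}\ \overset{d}{=}\ UG_\alpha\qquad(0<\alpha_0<\alpha),
\end{equation}
where $U$ has the ${\rm Beta}(\alpha_0,\alpha-\alpha_0)$ distribution and is independent of $G_\alpha$.

\begin{lem}\label{lem:indep}
Take finitely many triples $(\alpha_j,\beta_j,c_j)$, no two of which have both the same shape and equivalent $(\beta,c)$. Then the constant $1$ and the functions $g_{\alpha_j,\beta_j,c_j}$ are linearly independent on every arc. Each $g_{\alpha,\beta,0}$ is real analytic.
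\end{lem}

\begin{proof}
Suppose that $h=a+\sum_jw_jg_{\alpha_j,\beta_j,c_j}$ vanishes on an arc, where the sum is nonempty and all $w_j$ are real and nonzero. Expand $H(x)=h(\log_Bx)/(x\log B)$ by \eqref{eq:wrap}. The set $\Sigma=\{B^kc_j:k\in\Z,\ c_j>0\}$ is locally finite in $(0,\infty)$. Near a point $s>0$, the terms with $B^kc_j>s$ vanish. The terms with $B^kc_j<s$, together with $a/(x\log B)$, sum to a function $R_s$ that is analytic near $s$, since their series converges uniformly on a small complex disc. So $H$ is analytic off $\Sigma$. The same reasoning proves the last assertion of the lemma.

If $\Sigma$ is nonempty, then $H$ vanishes on a whole interval $(s,s')$ between consecutive points of $\Sigma$. Just to the right of $s$ we have $0=R_s+T$. Here $T$ is a nontrivial finite linear combination of functions
\[
(x-s)^{-\alpha-1}e^{-b/(x-s)}
\]
with distinct pairs $(\alpha,b)$. As $T$ vanishes to infinite order at $s$, the analytic function $R_s$ is zero, and hence so is $T$. This is impossible: as $x\downarrow s$, the term with the smallest $b$, and among those the largest $\alpha$, dominates the others.

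If $\Sigma$ is empty, then $h\equiv0$. Let $\alpha=\max_j\alpha_j$, and divide the equation $\widehat h(k)=0$ by $\Gamma(\alpha+i\omega k)/\Gamma(\alpha)$. By \eqref{eq:fourier} and Stirling's formula,
\[
\sum_{j:\,\alpha_j=\alpha}w_j\beta_j^{-i\omega k}\ \longrightarrow\ 0\qquad(k\to\infty).
\]
The numbers $\beta_j^{-i\omega}$ in this sum are distinct and have modulus $1$. The squared modulus of the sum therefore has Ces\`aro limit $\sum_{j:\,\alpha_j=\alpha}w_j^2>0$, a contradiction.
\end{proof}

\begin{lem}\label{lem:arcs}
Suppose that $h$ is continuous, does not vanish identically on any arc, and has integral $0$ over each of $m$ disjoint arcs. Then $\SC(h)\ge m$.
\end{lem}

\begin{proof}
The function takes both signs in the interior of each of the $m$ arcs.
\end{proof}

We next express $f$ through a heat kernel. Let $Z$ be the diffusion on $[0,\infty)$ with generator $y\partial_y^2+(1+\alpha)\partial_y$, so that $2Z$ is a squared Bessel process of dimension $2\alpha+2$. The following facts are standard \cite[Chapter XI]{RY}. The process $Z$ is continuous and strong Markov, it is positive at all positive times, and its transition density is
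\begin{equation}\label{eq:q}
q_s(y,b)\ =\ \frac{b^\alpha}{s^{\alpha+1}}e^{-(y+b)/s}\sum_{l\ge0}\frac{(yb/s^2)^l}{l!\,\Gamma(\alpha+l+1)}\qquad(s>0).
\end{equation}
For $u,b>0$, the bridge of $Z$ from $0$ to $b$ in time $u$ has continuous paths on $[0,u]$. For $s<u$, its law up to time $s$ has density $q_{u-s}(Z_s,b)/q_u(0,b)$ with respect to the law of $Z$ started at $0$.

Set $q_s=0$ for $s\le0$. From \eqref{eq:q} we read off
\begin{equation}\label{eq:key}
f(x;\alpha,\beta,c)\ =\ \alpha\,q_{x-c}(0,\beta),\qquad q_{Bs}(By,Bb)\ =\ B^{-1}q_s(y,b).
\end{equation}
Thus the translation and the scale are the time and the position of a heat source. Since $\Gamma(\alpha+l+1)\ge l!\,\Gamma(\alpha+1)$ and $\sum_l v^{2l}/(l!)^2\le e^{2v}$ for $v\ge0$, we also have
\begin{equation}\label{eq:gauss}
q_s(y,b)\ \le\ \frac{b^\alpha}{\Gamma(\alpha+1)s^{\alpha+1}}\,e^{-(\sqrt y-\sqrt b)^2/s}\qquad(s>0).
\end{equation}

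\section{Bounding the number of sign changes}\label{sec:cross}

Throughout this section we use the notation of Theorem \ref{thm:cross}. Each of $g_0,\dots,g_n$ can be written as
\[
g_j\ =\ \int g_{\alpha,b,c}\ \nu_j(dc,db)
\]
for a probability measure $\nu_j$ on $[0,\infty)\times(0,\infty)$. For $j\ge1$, and for $j=0$ in case (c), take the point mass at $(c_j,\beta_j)$. In case (a), let $\nu_0$ be the law of $(0,B^\theta)$ with $\theta$ uniform on $[0,1]$. In case (b), let it be the law of $(0,\beta_0/U)$ with $U$ as in \eqref{eq:beta}.

Let $\sigma_j$ be the sum over $k\in\Z$ of the images of $\nu_j$ under dilation by $B^k$, and put
\[
\sigma_+\ =\ \sum_{j=1}^nw_j\sigma_j,\qquad\sigma\ =\ \sigma_+-\sigma_0.
\]
Let $A$ be the set of atoms of $\sigma_+$ and $\sigma_0$. It is locally finite in the punctured quadrant $Q=[0,\infty)^2\setminus\{(0,0)\}$. The measures $\sigma_+$ and $\sigma_0$ have no atom in common. In cases (a) and (b), $\sigma_0$ has no atoms and is carried by $\{0\}\times(0,\infty)$. Define
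\begin{equation}
V(t,y)\ =\ \alpha\int q_{t-c}(y,b)\,\sigma(dc,db)\qquad(t>0,\ y\ge0).
\end{equation}

Each $\sigma_j$ is carried by a ray from the origin and gives mass $1$ to each strip $B^k\le b<B^{k+1}$. By \eqref{eq:gauss}, the contribution of each strip to $V$ is continuous off $A$, and the sum over strips converges absolutely and locally uniformly, just as in \eqref{eq:wrap}. So $V$ is continuous off $A$. By \eqref{eq:wrap} and \eqref{eq:key},
\begin{equation}\label{eq:V}
h(\log_Bx)\ =\ x\log B\cdot V(x,0),\qquad V(Bt,By)\ =\ B^{-1}V(t,y).
\end{equation}

The next lemma joins each boundary point to a source of the same sign.

\begin{lem}\label{lem:path}
Suppose $x>0$ and $V(x,0)\ne0$. There is a continuous path in $Q$ starting at $(x,0)$ such that, before its final time, it stays in $\{t>0\}\setminus A$ and $V$ keeps the sign of $V(x,0)$ along it. If $V(x,0)>0$, the path ends at an atom of $\sigma_+$. If $V(x,0)<0$, it ends at an atom of $\sigma_0$ in case {\rm(c)}, and at a point $(0,b)\notin A$ in cases {\rm(a)} and {\rm(b)}.
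\end{lem}

\begin{proof}
Start $Z$ at $0$ and follow the path $s\mapsto(x-s,Z_s)$ for $0\le s<x$. Let $\tau$ be the first time that it meets $A\cup\{V=0\}$, with $\tau=\infty$ if it never does. This set is relatively closed in $\{t>0\}$, so $\tau$ is a stopping time. The path almost surely misses $A$, because $A$ is countable and $Z_s$ has a density for $s>0$. Hence
\begin{equation}\label{eq:zero}
V(x-\tau,Z_\tau)\ =\ 0\quad\text{almost surely on }\{\tau<x\}.
\end{equation}

For $0\le c<x$ and $b>0$, let $P^{c,b}$ be the law of the bridge from $0$ to $b$ in time $u=x-c$. For $s<u$, the strong Markov property and the Chapman--Kolmogorov equation give
\[
q_u(0,b)\,P^{c,b}(\tau\le s)\ =\ \E\big[q_{u-s}(Z_s,b);\,\tau\le s\big]\ =\ \E\big[q_{u-\tau}(Z_\tau,b);\,\tau\le s\big].
\]
Letting $s\uparrow u$, and recalling that $q$ vanishes at nonpositive times, we obtain
\[
q_{x-c}(0,b)\,P^{c,b}(\tau<x-c)\ =\ \E\big[q_{x-\tau-c}(Z_\tau,b);\,\tau<x\big].
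\]
Integrate this against $\alpha\,\sigma(dc,db)$ over $c<x$. Fubini's theorem applies, since both sides are at most $q_{x-c}(0,b)$, which is $|\sigma|$-integrable. The right side becomes $\E[V(x-\tau,Z_\tau);\,\tau<x]$, which is $0$ by \eqref{eq:zero}. Subtracting from the definition of $V(x,0)$ yields
\begin{equation}
V(x,0)\ =\ \alpha\int_{c<x}q_{x-c}(0,b)\,P^{c,b}(\tau\ge x-c)\,\sigma(dc,db).
\end{equation}

If $V(x,0)>0$, it follows that $P^{c,b}(\tau\ge x-c)>0$ for some atom $(c,b)$ of $\sigma_+$. If $V(x,0)<0$, this probability is positive on a set of positive $\sigma_0$-measure, and such a set contains an endpoint of the required kind. In either case, choose a bridge path with $\tau\ge x-c$. Before its final time it avoids $A$, and $V$ is continuous and nonzero along it. So the sign of $V$ does not change.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cross}]
After merging equivalent components, Lemma \ref{lem:indep} shows that $h$ does not vanish identically on any arc.

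The map
\[
(t,y)\ \longmapsto\ \left(\log_B(t+y)\bmod1,\ \frac{y}{t+y}\right)
\]
identifies the quotient of $Q$ by powers of $B$ with the annulus $\T\times[0,1]$. The set $A$ passes to this quotient. By \eqref{eq:V} so does the sign of $V$, and on the boundary circle $y=0$ it is the sign of $h$. Glue a disc to the other boundary circle $t=0$. The result is a closed disc $D$ with boundary $\T$.

Project the paths of Lemma \ref{lem:path} to $D$, and call them positive or negative according to the sign of $h$ at their starting points. In cases (a) and (b), continue each negative path along a radius to the center of the glued disc. In all three cases the negative paths now end at one common point, while each positive path ends at one of at most $n$ points.

No positive path meets a negative path. Indeed, the nonfinal points of the original paths lie in $\{t>0\}\setminus A$ and carry opposite signs. The final points lie outside that set, a positive path ends at an atom of $\sigma_+$, and a negative path does not. The added radii meet the annulus only where they start.

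Suppose that $h$ alternates in sign at $2n+2$ points. Two of the $n+1$ positive points have paths with the same endpoint, so they are joined by a union of two positive paths. Each of the two arcs between them contains a negative point, and these two points are joined by a union of two negative paths. We have found disjoint paths in a closed disc that join interlacing pairs of boundary points, which is impossible. Hence $\SC(h)\le2n$.
\end{proof}

\begin{cor}\label{cor:uni}
Every $g=g_{\alpha,\beta,c}$ is strictly increasing on one arc of $\T$ and strictly decreasing on the complementary arc.
\end{cor}

\begin{proof}
Use case (a) with $n=1$ and $w_1=1/\lambda$. It shows that $g$ is constant on no arc and that $\SC(g-\lambda)\le2$ for all $\lambda>0$. Let $z_-$ and $z_+$ be a minimum point and a maximum point. If $z_-<z<z'<z_+$ in cyclic order and $g(z)>\lambda>g(z')$, then $g-\lambda$ alternates at these four points. So $g$ is increasing from $z_-$ to $z_+$. The other arc is treated in the same way.
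\end{proof}

\section{Monotonicity of the deviation}\label{sec:mono}

Let $Y$ be the diffusion with generator $y\partial_y^2+(1-\alpha)\partial_y$, absorbed at $0$, so that $2Y$ is a squared Bessel process of dimension $2-2\alpha$. If $Y$ starts at $b>0$, its time to absorption has the law of $b/G_\alpha$; see \cite{GY}. For equal shapes, the following factorization is essentially the identity that Enriquez, Sabot and Yor \cite{ESY} use to study square root boundaries.

\begin{lem}\label{lem:factor}
If $\alpha_1\le\alpha_2$ and $c_1/\beta_1\le c_2/\beta_2$, then $X_{\alpha_1,\beta_1,c_1}\overset d=WX_{\alpha_2,\beta_2,c_2}$ for some $W>0$ independent of $X_{\alpha_2,\beta_2,c_2}$.
\end{lem}

\begin{proof}
Write $G_{\alpha_1}\overset d=UG_{\alpha_2}$ as in \eqref{eq:beta}, with $U=1$ if the shapes agree. If $c_2=0$, then $c_1=0$, and we take $W=\beta_1/(\beta_2U)$.

Otherwise put $\rho=\beta_2/c_2$. Start $Y$, with $\alpha=\alpha_2$, at time $c_1$ from the position $\beta_1/U$. Its absorption time $T$ has the law of $X_{\alpha_1,\beta_1,c_1}$. The continuous process $Y_t-\rho t$ is nonnegative at $t=c_1$, is positive there if $c_1=0$, and is negative at $t=T$. So it has a first zero $\tau$, and $0<\tau<T$. By the strong Markov property,
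\[
T\ =\ \tau+\frac{\rho\tau}{G}\ =\ \frac{\tau}{c_2}\left(c_2+\frac{\beta_2}{G}\right),
\]
where $G$ has the law of $G_{\alpha_2}$ and is independent of $\tau$. Take $W=\tau/c_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
Write $g_i=g_{\alpha_i,\beta_i,c_i}$ and $d_i=d_B(\alpha_i,\beta_i,c_i)$. By Lemma \ref{lem:factor}, $g_1=g_2*\mu$, where $\mu$ is the law of $\log_BW\bmod1$. The measure $\mu$ is not a point mass. Otherwise $g_1=g_{\alpha_2,\lambda\beta_2,\lambda c_2}$ for some $\lambda>0$, contrary to Lemma \ref{lem:indep}.

By Corollary \ref{cor:uni}, $J_i=\{g_i>1\}$ is an arc of length less than $1$, and $g_i=1$ only at its endpoints. Thus $\int_E(g_i-1)\le d_i$ for every measurable $E$, with equality exactly when $E=J_i$ up to a null set. Now
\[
d_1\ =\ \int_{J_1}(g_1-1)\ =\ \int_\T\left(\int_{J_1-\theta}(g_2-1)\right)\mu(d\theta).
\]
The inner integral is at most $d_2$, with equality for at most one $\theta$. Therefore $d_1<d_2$.
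\end{proof}

\begin{rem}
The statistic plotted in \cite{D+} is $\max_z|H(z)|$, where $H(z)=F_B(z)-z$ is regarded as a function on $\T$. Corollary \ref{cor:uni} gives $\max H-\min H=d_B$. Multiplying $X$ by $B^\theta$ replaces $H(z)$ by $H(z-\theta)-H(-\theta)$. So, as the unit of measurement varies, this statistic ranges over exactly $[d_B/2,\,d_B]$. By Theorem \ref{thm:mono}, both ends of this range increase strictly with $\alpha$ and with $c/\beta$.
\end{rem}

\begin{rem}\label{rem:exp}
The analogue of Lemma \ref{lem:factor} fails for the exponential distribution. As $c\downarrow0$,
\[
\E(c+G_1)^{i\omega}\ =\ e^c\int_c^\infty x^{i\omega}e^{-x}\,dx\ =\ \Gamma(1+i\omega)\left(1+c-\frac{c^{1+i\omega}}{\Gamma(2+i\omega)}+O(c^2)\right).
\]
We have $|\Gamma(2+i\omega)|<1$, and there are arbitrarily small $c$ for which $c^{i\omega}/\Gamma(2+i\omega)$ is real and positive. Such a translation \emph{decreases} the modulus of the first Fourier coefficient, which a factorization $G_1\overset d=W(c+G_1)$ would forbid.
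\end{rem}

\section{Recovering the parameters from the digits}\label{sec:three}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Let $u=(|I_1|,|I_2|,|I_3|)$. For $\alpha>0$ and $0\le r<1$, put $X^{\alpha,r}=r+(1-r)\alpha/G_\alpha$. Then $B^\theta X^{\alpha,r}$ is a member of our family with shape $\alpha$ and translation $B^\theta r$. Define a loop in the plane $v_1+v_2+v_3=1$ by
\[
\Lambda_{\alpha,r}(\theta)\ =\ \Big(\prob{\theta+\log_BX^{\alpha,r}\bmod1\in I_i}\Big)_{i=1}^3\qquad(\theta\in\T).
\]
It is jointly continuous in $(\alpha,r,\theta)$.

\medskip
\noindent\emph{Step 1: concentrated distributions wind around $p$.}
Let $\eta=\frac12\min_i|I_i|$, and suppose that
\begin{equation}\label{eq:conc}
\prob{|\log_BX^{\alpha,r}|\ge\eta}\ <\ \min_ip_i.
\end{equation}
This holds for $r=0$ and large $\alpha$, and also for fixed $\alpha$ and $r$ near $1$, because in both limits $X^{\alpha,r}\to1$ in probability. Number the arcs cyclically modulo $3$. As $\theta$ runs from the midpoint of $I_i$ to that of $I_{i+1}$, its distance from $I_{i+2}$ is at least $\eta$. So coordinate $i+2$ of $\Lambda_{\alpha,r}(\theta)$ is less than $p_{i+2}$.

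Compare this with the loop that, on the same range of $\theta$, runs along the segment between the standard basis vectors $e_i$ and $e_{i+1}$. Its coordinate $i+2$ is zero there, so the linear homotopy between the two loops avoids $p$. Hence, under \eqref{eq:conc}, $\Lambda_{\alpha,r}$ has winding number $\pm1$ about $p$.

\medskip
\noindent\emph{Step 2: the definition of $\alpha_*$.}
If $p=u$, put $\alpha_*=0$ and $g_*=1$. Suppose $p\ne u$. By \eqref{eq:small}, $\Lambda_{\alpha,0}\to u$ uniformly as $\alpha\to0$, so its winding number about $p$ is $0$ for small $\alpha$. By Step 1 and homotopy invariance, some loop $\Lambda_{\alpha_*,0}$ with $\alpha_*>0$ passes through $p$. Let $g_*=g_{\alpha_*,\beta_*,0}$ be the corresponding solution of \eqref{eq:fit}.

\medskip
\noindent\emph{Step 3: nonexistence and uniqueness.}
Suppose that $g_{\alpha,\beta,c}$ solves \eqref{eq:fit} with $\alpha>\alpha_*$. Then $h=g_{\alpha,\beta,c}-g_*$ has integral $0$ over each of three arcs. By case (a) or (b) of Theorem \ref{thm:cross}, $h$ vanishes identically on no arc and $\SC(h)\le2$. This contradicts Lemma \ref{lem:arcs}, which proves (3).

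It follows that only one value of $\alpha_*$ is possible in Step 2, since we could apply (3) to the smaller of two candidates. The same argument with case (c) shows that \eqref{eq:fit} has at most one solution for each $\alpha$, up to equivalence. This proves (2) and the uniqueness in (1).

\medskip
\noindent\emph{Step 4: existence for $\alpha<\alpha_*$.}
By Step 3, no loop $\Lambda_{\alpha',0}$ with $\alpha'\le\alpha$ passes through $p$. So $\Lambda_{\alpha,0}$ has winding number $0$ about $p$. By Step 1, some $\Lambda_{\alpha,r}$ with $0<r<1$ passes through $p$. This gives a solution with $c>0$.
\end{proof}

\section{Mixtures with exactly Benford digits}\label{sec:mix}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Let $I_1,\dots,I_m$ be the arcs in cyclic order, and let $u=(|I_i|)_{i=1}^m$.

\medskip
\noindent\emph{The lower bound.}
If a mixture $\sum_{j=1}^nw_jg_j$ gives the arcs the probabilities $u$, then Lemma \ref{lem:arcs} and case (a) of Theorem \ref{thm:cross} give
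\[
m\ \le\ \SC\Big(\sum_{j=1}^nw_jg_j-1\Big)\ \le\ 2n.
\]

\medskip
\noindent\emph{Existence for odd $m$.}
For the moment let $m\ge2$ be arbitrary, and put $\kappa=g_{\alpha,1,0}$. The mixtures of $n$ untranslated components are the convolutions $\kappa*\mu$ in which $\mu$ is a probability measure on $\T$ with $n$ atoms. Let
\[
\gamma(\theta)\ =\ \left(\int_{I_i}\kappa(z-\theta)\,dz\right)_{i=1}^m,
\]
and let $K$ be the convex hull of this curve in the hyperplane $\sum_iv_i=1$. It is compact and contains $u=\int_\T\gamma$. We want $\int\gamma\,d\mu=u$.

The nonconstant affine functions on the hyperplane are the maps $v\mapsto a\cdot v$ with $a\in\R^m$ nonconstant. The function $a\cdot\gamma$ is the convolution of $\phi_a=\sum_ia_i\mathbf 1_{I_i}$ with the reflection of $\kappa$. It is analytic, and it is nonconstant because the coefficients \eqref{eq:fourier} do not vanish. Suppose that $a\cdot\gamma\ge0$. Then $a\cdot u>0$. If $a\cdot\gamma$ has $\ell$ zeros, then for small $\epsilon>0$ Lemma \ref{lem:vd} gives
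\[
2\ell\ \le\ \SC(a\cdot\gamma-\epsilon)\ \le\ \SC(\phi_a-\epsilon)\ \le\ m.
\]
By the supporting hyperplane theorem, $u$ is therefore interior to $K$, and every point of $\partial K$ is a convex combination of at most $\lfloor m/2\rfloor$ points of the curve.

Given $\theta$, prolong the segment from $\gamma(\theta)$ through $u$ until it meets $\partial K$. This represents $u$ by a probability measure carried by $\theta$ and at most $\lfloor m/2\rfloor$ other points. (If $\gamma(\theta)=u$, use the point mass at $\theta$.) For odd $m$ this is the required mixture.

\medskip
\noindent\emph{Existence for even $m$.}
If $m=2$, the continuous function $\gamma_1$ takes its mean value $u_1$, and one component suffices. Let $m=2r+2$ with $r\ge1$, and merge $I_{m-1}$ with $I_m$. By the odd case, for each $\theta$ there is a probability measure $\mu_\theta$, carried by $\theta$ and at most $r$ other points, such that $\kappa*\mu_\theta$ gives the resulting $2r+1$ arcs their Benford probabilities.

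This measure is unique. A nonzero difference $\nu$ of two such measures would have at most $2r+1$ atoms, and hence at most $2r$ sign changes. Lemma \ref{lem:vd} would give $\SC(\kappa*\nu)\le2r$, whereas Lemmas \ref{lem:indep} and \ref{lem:arcs} give $\SC(\kappa*\nu)\ge2r+1$. The positions and weights of the atoms range over a compact set, so uniqueness implies that $\mu_\theta$ is weakly continuous in $\theta$. Thus $\psi(\theta)=\int\gamma_m\,d\mu_\theta$ is continuous, where $\gamma$ and $K$ still refer to the original $m$ arcs.

The line $u+t(e_m-e_{m-1})$ meets $\partial K$ at two parameters $t_-<0<t_+$. Each of these two points is represented by a measure with at most $r+1$ atoms, and that measure satisfies the conditions for the merged partition. By uniqueness it equals $\mu_\theta$, where $\theta$ is any of its atoms. So $\psi$ takes the values $u_m+t_-$ and $u_m+t_+$, and hence $\psi(\theta)=u_m$ for some $\theta$. For this $\theta$ we have $\int\gamma\,d\mu_\theta=u$, and $\mu_\theta$ has at most $r+1=m/2$ atoms.
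\end{proof}

We leave two questions open. By Lemma \ref{lem:indep}, the full distribution of the significand determines all three parameters up to equivalence, but we do not know whether the nine decimal first digit probabilities already do so. We also do not know whether components of different shapes can lower the number in Theorem \ref{thm:mix}.

\appendix

\section{Sign changes in the special case $c=0$}\label{app}

The following lemma is classical \cite{MSW}. For a signed measure with finite support, $\SC$ denotes the number of sign changes in the cyclic sequence of its weights.

\begin{lem}\label{lem:vd}
Let $\kappa$ be $g_{\alpha,1,0}$ or its reflection. If $\phi$ is a continuous function, a step function or a finitely supported signed measure on $\T$, then $\SC(\kappa*\phi)\le\SC(\phi)$.
\end{lem}

\begin{proof}
By symmetry we may take $\kappa=g_{\alpha,1,0}$. First let $\phi$ be continuous, and let $\psi$ be its convolution with an exponential distribution of rate $\lambda$, reduced modulo $1$. Then $(e^{\lambda z}\psi)'=\lambda e^{\lambda z}\phi$ on $\R$. Suppose $\psi$ alternates in sign at $z_1<\dots<z_{2\ell}<z_1+1$. The mean value theorem gives one point in each of the $2\ell$ gaps such that $\phi$ alternates at these points. Hence $\SC(\psi)\le\SC(\phi)$.

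Iterating \eqref{eq:beta} gives
\[
-\log G_\alpha\ \overset d=\ \sum_{l=0}^{N-1}\frac{E_l}{\alpha+l}-\log G_{\alpha+N},
\]
where the $E_l$ are standard exponential variables and all the variables on the right are independent. Since $G_{\alpha+N}/N\to1$ in probability, $\kappa$ is a weak limit of rotations of finite convolutions of exponential distributions. The bound follows because $\SC$ is lower semicontinuous under pointwise limits.

Finally, a step function or a finitely supported measure is a weak limit of continuous functions with no more sign changes. As $\kappa$ is continuous, their convolutions with $\kappa$ converge pointwise, and the bound passes to the limit.
\end{proof}

\end{document}
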